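# HOW MANY EVENTS DOES A TEMPORAL SNAPSHOT REMEMBER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Snapshot models for future link prediction replace the history of a node pair by exponentially decayed counts. These counts are real numbers and their readout may be arbitrary, so counting bits says nothing about what they retain. We determine how far back they can see in a Poisson stream with continuous timestamps. The task is to detect one additional interaction at a known age $a$, in a window reaching at least age $2a$. The full history attains AUC 1. If $n$ is the expected number of more recent events, the best AUC attainable from $p$ decayed counts is
$$\tfrac12+\Theta\big(\min\{1,\sqrt{p/n}\}\big).$$
The optimum ranges over all decay rates and all measurable readouts, the counts are exact, and the constants are absolute. For any $p$-dimensional time-invariant linear recurrence with frequencies at most $\Omega$, we prove the same upper bound on the advantage over $1/2$, up to a factor $\sqrt{\log(2+n+\Omega a)}$.

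## 1 INTRODUCTION

The Snapshot GNN of Anonymous (2027) stores one weight $\sum_i e^{-\lambda a_i}$ for each node pair, where $a_i$ are the ages of its interactions. That paper gives a sufficient condition for an additive summary to approach the optimal AUC of the full history. It leaves open what such weights are unable to retain.

It is not obvious that they lose anything. If ages are integers in a finite window and $e^{-\lambda}$ is transcendental, one weight determines the entire history. Even with continuous ages, a one-dimensional additive summary can store an arbitrarily fine histogram: give the $k$-th bin the value $\theta^k$, with $\theta$ transcendental. The optimal AUC is a supremum over all measurable scores, and such a score can read every digit. We therefore ask: **with freely chosen decay rates and unlimited precision, how many events does a snapshot remember?**

For Poisson streams, the answer is of the order of the number of rates. The exact timing of the other events supplies all the noise needed to hide an old one. Our contributions are as follows:

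- **We determine the memory of decayed counts up to absolute constants.** The optimal AUC advantage for an event followed by $n\ge p$ others on average is of order $\sqrt{p/n}$. Suitable rates recover the last $p$ events arbitrarily well.
- **We bound summaries shared across lags.** Splitting time into cells with their own rates, as in the construction of Anonymous (2027), beats a plain histogram of the same size by at most a constant factor in advantage when the lag is uniform.
- **We extend the upper bound to all time-invariant linear recurrences.** The bound loses only the square root of a logarithm of the event count and the largest frequency.

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 PRELIMINARIES

**Lagged Recall.** Fix an age $a>0$ and a window $[0,W]$ with $2a\le W\le\infty$. Let $X$ be a Poisson process of rate $\nu$ on the window, and let $Y$ be an independent fair label. The history is $H=X$ if $Y=0$, and $H=X\cup\{a\}$ if $Y=1$. This models a link announced by an interaction one period earlier, amid unrelated traffic. The full history attains AUC 1. Write $n=\nu a$.

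**Summaries.** An additive summary is $S(H)=\sum_{t\in H}\phi(t)\in\mathbb R^p$. A *snapshot with $p$ rates* uses
$$\phi(t)=(e^{-\lambda_1t},\dots,e^{-\lambda_pt}),\qquad\lambda_j\ge0 .$$
A *linear recurrence* uses $\phi(t)=e^{At}b$ for a real $p\times p$ matrix $A$. If $W=\infty$, we require all modes to decay.

**Optimal AUC.** Let $\mathrm{AUC}^*_S$ be the supremum of the AUC over measurable scores of $S(H)$, with half credit for ties. Let $D=\mathrm{TV}(S(X),S(X)+\phi(a))$ be the total variation distance between the two class laws. Then
$$D/2\le \mathrm{AUC}^*_S-\tfrac12\le D. \tag{1}$$
The indicator of an optimal test gives the left inequality. For the right one, $\mathrm{AUC}-\frac12$ is the difference between the class means of the score's mid-rank among negatives, which lies in $[0,1]$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

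### 2.2 RELATED WORK

**Memory Capacity.** Classical bounds of order $p$ assume a linear readout (Jaeger, 2002; Dambre et al., 2012) or Gaussian noise in the state (Ganguli et al., 2008). Recall bounds for general sequence models count bits (Jelassi et al., 2024). The closest of these, by J. Wang et al. (2026), bounds the sum of squared excess recalls of an $M$-state memory by $\frac12\ln M$. Our bounds have the same square-root shape at each lag, with a noiseless continuous state and an unrestricted readout.

**Limits of Sum Pooling.** Wagstaff et al. (2022) and Syed et al. (2026) give worst-case lower bounds on the width of continuous additive encoders. H. Wang et al. (2026) do so for event streams and arbitrary readouts. These arguments exhibit particular inputs with equal summaries. Such inputs may have probability zero, so they do not bound the AUC on a given stream distribution. Our bounds do, for the narrower class of linear recurrences.

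**Coupling and Membership Inference.** Coupling bounds for Ornstein–Uhlenbeck processes with jumps (F.-Y. Wang, 2011; Schilling & Wang, 2012) require regularity of the jump distribution and have model-dependent constants. Here every jump is the same vector. The ratio $p/n$ also governs membership inference from means with independent coordinates (Sankararaman et al., 2009; Azize & Basu, 2024). Here all $p$ coordinates of an event are functions of one scalar.

## 3 THE MEMORY OF A SNAPSHOT

**Theorem 1 (Sharp recall bound for decayed counts).** *In the lagged recall model, for all $p\ge1$, $\nu,a>0$ and $W\ge2a$, snapshots with $p$ rates satisfy*
$$\boxed{\,c\min\Big\{1,\sqrt{p/n}\Big\}\ \le\ \sup_{\lambda_1,\dots,\lambda_p}\mathrm{AUC}^*_S-\tfrac12\ \le\ C\sqrt{p/n}.\,}$$
*Moreover, $\sup_\lambda\mathrm{AUC}^*_S\ge1-\frac12\,\mathbb P(\mathrm{Poisson}(n)\ge p)$.*

Thus recall can be nearly perfect when $p$ is large and $n\le(1-\epsilon)p$, and it is near chance whenever $n\gg p$. The horizon is measured in events, so a busier pair has a shorter memory in time however the rates are tuned. Two heuristics used by the Snapshot GNN are also covered. The pair count is the rate $\lambda=0$. Recency is the limit of $-\lambda^{-1}\log\sum_ie^{-\lambda a_i}$ as $\lambda\to\infty$, and total variation is lower semicontinuous, so it costs one more coordinate.

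**Why does infinite precision not help?** We move the extra event and cancel the change in all $p$ counts exactly by moving other events. The difficulty is to control the resulting distortion of probability uniformly in the rates, using only $O(p)$ events. A sampling inequality for exponential sums shows that the correction can be placed mostly on nearby events. This gives constant overlap between the two classes at $n=O(p)$. Splitting a denser stream into independent layers then yields the square root. Appendices A and B contain the proof.

The phenomenon does not depend on an exact lag or on a single window.

**Corollary 2 (Approximate and query-specific lags).**

*(a) Suppose the extra event has an independent random age in $[a-h,a+h]$, where $h\le a/2$. The full history has AUC at least $1-\nu h$, while every snapshot with $p$ rates has AUC at most $\frac12+C\sqrt{p/n}$.*

*(b) Let the window be $[0,T]$, and let $a$ be uniform on it, independent of $X$ and $Y$, and revealed to the readout. Partition the window into intervals in advance. Store decayed counts of each interval separately, with any real rates and $P$ coordinates in total. Then the optimal AUC is at most $\frac12+C\sqrt{P/(\nu T)}$. Plain counts on $P$ equal intervals attain at least $\frac12+c\min\{1,\sqrt{P/(\nu T)}\}$.*

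Part (b) includes the summary in Proposition 3 of Anonymous (2027), which uses two rates per cell. That summary is accurate for smooth interactions between events. To recall a query-specific lag with constant advantage, it needs a number of cells proportional to the expected number of events.

## 4 BEYOND REAL DECAY

Cosine time encodings and linear state-space layers with complex eigenvalues also produce additive summaries. Their oscillations could in principle encode much finer temporal detail.

**Theorem 3 (Recall bound for linear recurrences).** *Let $\phi(t)=e^{At}b\in\mathbb R^p$, where every eigenvalue of $A$ has imaginary part at most $\Omega$ in absolute value. In the lagged recall model,*
$$\boxed{\,\mathrm{AUC}^*_S-\tfrac12\ \le\ C\sqrt{\frac{p\log(2+n+\Omega a)}{n}}.\,}$$

The bound is uniform in the real parts of the eigenvalues and in the conditioning of $A$. When $\Omega a$ is polynomial in $n$, constant advantage requires $p\ge cn/\log(2+n)$. The proof in Appendix C uses half of the stream to blur the other half. What survives can be described in $O(p\log(2+n+\Omega a))$ bits, although the summary is never rounded.

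## 5 CONCLUSION

On a Poisson stream, $p$ exact decayed counts have a recall horizon of order $p$ events, whatever their rates and readout. Time-invariant linear recurrences with polynomially bounded frequencies extend it by at most a logarithmic factor. These results require continuous timestamps, and they do not cover gated updates or stacked nonlinear layers. We do not know whether the logarithm in Theorem 3, or its dependence on $\Omega$, is necessary.

## A COMMON TOOLS

Adding an independent variable to both sides cannot increase total variation. We may therefore discard the events outside an interval, or an independent layer of the stream. Since $\phi(t+s)=e^{As}\phi(t)$ and $e^{As}$ is invertible, we may also translate time. In particular, we may place the extra event at $0$.

### A.1 MOVING EVENTS WITHOUT CHANGING THE SUMMARY

We use integration by parts in the event times, as in Carlen & Pardoux (1990). Let $\psi=\phi'$, and let $E$ be the span of its values. By analyticity, the values on any interval already span $E$.

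Given points $t_j$ and fixed weights $w_j>0$, define $\Gamma=\sum_jw_j\psi(t_j)\psi(t_j)^\top$ as an operator on $E$. Where $\Gamma$ is invertible, put, for $x\in E$,
$$\|x\|^2=x^\top\Gamma^{-1}x,\qquad c_j=w_j\psi(t_j)^\top\Gamma^{-1}x .$$
Write $\partial_j=\partial/\partial t_j$.

**Lemma 4.** *Suppose the eigenvalues of $A$ have imaginary parts in $[-\Omega,\Omega]$.*

*(i) We have $\sum_jc_j\psi(t_j)=x$, $|c_j|\le\sqrt{w_j}\|x\|$, and $|\partial_jc_j|\le w_j\|\psi'(t_j)\|\,\|x\|$.*

*(ii) Let $t_j$ vary in an interval of length $L$, with the other points fixed, and put $Z=3p^2(1+\Omega L)$. Each of $\det\Gamma$, $c_j$ and $\|x\|^2$ is constant or takes every value at most $Z$ times. Hence $\int|\partial_jc_j|\,dt_j\le2BZ$ over any union of subintervals on which $|c_j|\le B$.*

*(iii) Let $u:\mathbb R^p\to[0,1]$ be smooth and $S=y+\sum_j\phi(t_j)$. Then $x\cdot\nabla u(S)=\sum_jc_j\partial_j[u(S)]$. On any interval $I$ where $\Gamma$ is invertible,*
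$$\Big|\int_Ic_j\,\partial_j[u(S)]\,dt_j\Big|\le2\sup_I|c_j|+\int_I|\partial_jc_j|\,dt_j .$$

*Proof.* (i) The first identity is immediate, and $\sum_jc_j^2/w_j=\|x\|^2$. Abbreviate $\psi=\psi(t_j)$, $\psi'=\psi'(t_j)$ and $\theta=w_j\|\psi\|^2\le1$. Differentiation gives
$$\partial_jc_j=(1-\theta)\,w_j\psi'^\top\Gamma^{-1}x-w_j^2(\psi^\top\Gamma^{-1}\psi')(\psi^\top\Gamma^{-1}x),$$
and Cauchy–Schwarz gives the last bound.

(ii) Every minor of $\Gamma$ is a polynomial of degree at most two in $\psi(t_j)$. Also $\mathrm{adj}(\Gamma)\psi(t_j)=\mathrm{adj}(\Gamma_{-j})\psi(t_j)$, where $\Gamma_{-j}$ omits the $j$-th term. So each level set in question lies in the zero set of such a polynomial.

As functions of $t_j$, these polynomials form a translation-invariant space of dimension at most $3p^2$, with frequencies at most $2\Omega$. They solve a real constant-coefficient equation of order at most $3p^2$. On an interval shorter than $\pi/(2\Omega)$, each real quadratic factor of that equation has a nonvanishing solution. The equation therefore factors into real first-order operators there, and Rolle's theorem allows fewer than $3p^2$ zeros for a nonzero solution. At most $1+\Omega L$ such intervals cover the range. Finally, the variation of a function is the integral of the sizes of its level sets.

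(iii) Use (i), the chain rule and integration by parts. ∎

Total variation is a supremum over smooth compactly supported $u$ with values in $[0,1]$, so these test functions suffice.

### A.2 AMPLIFYING OVERLAP

The next lemma is standard (Mineka, 1973; Mattner & Roos, 2007).

**Lemma 5.** *If $\xi_1,\dots,\xi_k$ are i.i.d. and $\mathrm{TV}(\xi_1,\xi_1+x)\le1-\gamma$, then $\mathrm{TV}(\sum\xi_i,\sum\xi_i+x)\le(\gamma(k+1))^{-1/2}$.*

*Proof.* There is a measure of mass $\gamma$ that lies below the law of $\xi_1$, as does its translate by $x$. Their average does too. Thus, with probability $\gamma$, each $\xi_i$ has the form $\zeta_i+B_ix$ with an independent fair bit $B_i$. If this happens $J$ times, the conditional distance is at most the largest $\mathrm{Binomial}(J,\frac12)$ probability, which is at most $(J+1)^{-1/2}$. Now use $\mathbb E(J+1)^{-1}\le(\gamma(k+1))^{-1}$ and Jensen's inequality. ∎

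## B PROOF OF THEOREM 1

Call $f$ a *$p$-sum* if it is a real linear combination of at most $p$ functions $e^{\lambda t}$ with real $\lambda$. We use the following published result.

**Remez inequality (Borwein & Erdélyi, 2000, Theorem 1).** *If $f$ is a $p$-sum, $0<s\le\frac12$, and $|f|\le1$ on a subset of $[-1,1]$ of measure at least $2-s$, then $|f(0)|\le e^{Cps}$.*

### B.1 A SAMPLING INEQUALITY

We first pass from real to complex arguments by interpolating in the exponent, as in Turán's power sum method.

**Lemma 6.** *If $f$ is a $p$-sum and $|f|\le1$ on $[-2p,2p]$, then $|f(z)|\le2^{13p}$ for complex $|z|\le p$.*

*Proof.* Assume there are exactly $p$ distinct exponents $\lambda_j$. Put $m=2p$, $q_j=e^{\lambda_j}$, $x_j=q_j/(1+q_j)$ and $h(x)=x^{m+z}(1-x)^{m-z}$. Then
$$e^{\lambda_jz}=q_j^{-m}(1+q_j)^{2m}h(x_j).$$
We have $\mathrm{Re}(m\pm z)\ge p$ and $|m\pm z|\le3p$. For $k<p$, Leibniz's rule gives, on $(0,1)$,
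$$\frac{|h^{(k)}|}{k!}\le\sum_{i\le k}\Big|\binom{m+z}{i}\binom{m-z}{k-i}\Big|\le p\,2^{7p}.$$
The same bound holds for the divided differences $d_k=h[x_1,\dots,x_{k+1}]$. By Newton's interpolation formula, $e^{\lambda_jz}=R(q_j)$ for every $j$, where
$$R(q)=q^{-m}\sum_{k<p}d_k(1+q)^{2m-k}\prod_{i\le k}\big((1-x_i)q-x_i\big)=\sum_{|l|\le m}\beta_lq^l .$$
Each factor in the product has coefficient $\ell_1$-norm one, so $\sum_l|\beta_l|\le p^22^{11p}\le2^{13p}$. Finally, $f(z)=\sum_l\beta_lf(l)$. ∎

Let $\eta\le1/14$ be the reciprocal of an even integer, to be fixed below. Tile $[-4p,4p]$ by the *slots* $[2k\eta,(2k+2)\eta]$, and call $I_k=[2k\eta,(2k+1)\eta]$ the $k$-th *cell*. Put
$$\rho_k=1+2\eta|k|,\qquad m_k=\lceil\log_2(2+|k|)\rceil .$$
A set of *occupied* cells is **good** if:

- (G1) at most $p$ cells are unoccupied;
- (G2) for every $|k|\le p/\eta$, at least $m_k$ of $I_{k+1},\dots,I_{k+2m_k}$ are occupied.

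**Lemma 7.** *There are absolute constants $\eta,p_0$ with the following property. Let $p\ge p_0$, and choose any point $t_k$ in each cell of a good set. If a $p$-sum satisfies $|f(t_k)|\le\rho_k^8$ at all these points, then*
$$|f(t)|+|f'(t)|\le C(1+|t|)^{13}\qquad\text{for }|t|\le\sqrt p .$$

*Proof.* The constants $C_1,C_2$ below do not depend on $\eta$. Once $\eta$ is fixed, we take $p_0$ so large that $\sqrt p+1\le3p/4$ and $m_k\le p/8$ for $|k|\le p/\eta$.

**Step 1: Obtain a crude complex bound.** Let $B=(1+4p)^8$. Each of $f\pm B$ is identically zero or has at most $p$ real zeros. Hence $\{t\in[-4p,4p]:|f(t)|>B\}$ has at most $2p+1$ components. None contains an occupied cell. By (G1), their total length is at most
$$2\eta\big(p+2(2p+1)\big)\le p .$$
Apply the Remez inequality on $[y-2p,y+2p]$ for each $|y|\le2p$, and then apply Lemma 6. This gives $|f(z)|\le e^{C_1p}$ for $|z|\le p$.

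**Step 2: Localize the bound.** Let $g(z)=f(z)e^{-4C_1z^2/p}$. Then $|g|\le e^{5C_1p}$ on the disc, and $|g(t)|\le1$ for real $p/2\le|t|\le p$. Define
$$M=\max\Big\{1,\ \max_{-p\le t\le p}\frac{|g(t)|}{|t+i|^{13}}\Big\}.$$
In the upper half-disc, the harmonic measure of the arc at $z$ is $\frac2\pi\arg\frac{p+z}{p-z}$. This is at most $3\,\mathrm{Im}\,z/p$ when $|z|\le3p/4$. The two-constants theorem for $g(z)/(z+i)^{13}$, followed by reflection, yields
$$|g(z)|\le M(1+|z|)^{13}e^{15C_1|\mathrm{Im}\,z|},\qquad|z|\le3p/4. \tag{2}$$

**Step 3: Interpolate at the maximum.** This local argument is in the spirit of Kovrijkine (2001). Suppose $M>1$. The maximum is then attained at some $|t^*|<p/2$, say in slot $k$. Put $m=m_k$. By (G2), there are $m$ sample points within distance $5m\eta$ of $t^*$, separated from each other by at least $\eta$.

For $|z-t^*|\le2m$, (2) gives $|g(z)|\le C_2^m|g(t^*)|$. Cauchy's estimate on circles of radius $m$ then gives
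$$|g^{(m)}(s)|/m!\le(C_2/m)^m|g(t^*)|\qquad\text{for }|s-t^*|\le5m\eta .$$
Lagrange interpolation at the $m$ points therefore has error at most $(5C_2\eta)^m|g(t^*)|$ at $t^*$. Fix $\eta\le1/(10C_2)$, so that this error is at most $|g(t^*)|/2$.

The absolute values of the Lagrange coefficients sum to at most
$$\sum_{i=1}^m\frac{(5m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(10m)^{m-1}}{(m-1)!}\le2^{5m}.$$
Now $2^m\le C(1+|t^*|)$, and $|g|\le|f|\le C(1+|t^*|)^8$ at the $m$ points. Hence $|g(t^*)|\le C(1+|t^*|)^{13}$, so $M\le C$.

The factor $e^{4C_1z^2/p}$ is bounded for $|z|\le\sqrt p+1$. The lemma follows from (2) and Cauchy's estimate on unit circles. ∎

### B.2 CONSTANT OVERLAP FROM LINEARLY MANY EVENTS

**Proposition 8.** *There are absolute constants $\kappa,\gamma>0$ with the following property. Let $p\ge p_0$, and let $\phi$ consist of at most $p$ real exponentials. If $X$ is Poisson of rate $\kappa$ on $[-4p,4p]$, then $\mathrm{TV}(S(X),S(X)+\phi(0))\le1-\gamma$.*

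*Proof.* **Step 1: Find a good set of cells.** Call $I_k$ occupied if $k\ne0$ and it contains an event. Put $\delta=e^{-\kappa\eta}$. By Markov's inequality, (G1) fails with probability at most $4\delta/\eta$. By a union bound, (G2) fails with probability at most $\sum_k(4\delta)^{m_k}$. Both bounds tend to zero with $\delta$, uniformly in $p$. Fix $\kappa$ so that the occupied set is good with probability at least $1/2$.

Condition on a good occupied set. Choose one event $t_k$ uniformly from each occupied cell, and condition on all other events outside $I_0$. The $t_k$ are independent and uniform on their cells. Let $S'$ be the summary of all events outside $I_0$.

**Step 2: Cancel the motion of the extra event.** Use Lemma 4 with $w_k=\rho_k^{-16}$. If $v\in E$ and $v^\top\Gamma v\le1$, then $v\cdot\psi$ satisfies the hypothesis of Lemma 7. If $v^\top\Gamma v=0$, this applies to every multiple of $v$, which forces $v=0$. So $\Gamma$ is invertible, and by duality
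$$\|\psi(t)\|+\|\psi'(t)\|\le C(1+|t|)^{13}\qquad(|t|\le\sqrt p),$$
for all positions of the $t_k$.

Take $x=\psi(s)$ with $0\le s\le\eta$. Then $\|x\|\le C$ and $|c_k|\le C\rho_k^{-8}$. There are two ranges of cells:

- If $\rho_k\le\sqrt p$, Lemma 4(i) gives $|\partial_kc_k|\le C\rho_k^{-3}$.
- If $\rho_k>\sqrt p$, Lemma 4(ii) gives $\int_{I_k}|\partial_kc_k|\le Cp^2\rho_k^{-8}\le C\rho_k^{-4}$.

By Lemma 4(iii), the conditional expectation satisfies
$$\Big|\frac{d}{ds}\,\mathbb E\,u(S'+\phi(s))\Big|\le\frac C\eta\sum_k\rho_k^{-3}\le C_3 .$$

**Step 3: Remove the extra event.** Let $h=\min\{\eta,1/(2C_3)\}$, and let $U$ be independent and uniform on $[0,h]$. Under the conditioning above, $S'+\phi(U)$ and $S'+\phi(0)$ are at distance at most $1/2$. Unconditionally, their distance is thus at most $3/4$.

With probability $\kappa he^{-\kappa\eta}$, the cell $I_0$ contains exactly one event and that event lies in $[0,h]$. With probability $e^{-\kappa\eta}$, it is empty. Therefore
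$$\mathrm{Law}(S(X))\ge\kappa he^{-\kappa\eta}\,\mathrm{Law}(S'+\phi(U)),$$
$$\mathrm{Law}(S(X)+\phi(0))\ge e^{-\kappa\eta}\,\mathrm{Law}(S'+\phi(0)).$$
Take $\gamma=\frac14\min\{1,\kappa h\}e^{-\kappa\eta}$. ∎

### B.3 THE UPPER BOUND

Suppose the window contains $[a-d,a+d]$, and let $p'=\max\{p,p_0\}$. Map this interval to $[-4p',4p']$. The rate becomes $\nu d/(4p')$, so the stream contains $k=\lfloor\nu d/(4p'\kappa)\rfloor$ independent layers of rate $\kappa$. Proposition 8 and Lemma 5 give, for any real rates,
$$\mathrm{TV}\big(S(X),S(X)+\phi(a)\big)\le C\sqrt{p/(\nu d)} . \tag{3}$$
Take $d=a$ and apply (1).

### B.4 THE LOWER BOUNDS

If a real variable $V$ has variance at most $\sigma^2$, Chebyshev's inequality gives $\mathrm{TV}(V,V+l)\ge\frac12$ for $l=\lfloor4\sigma\rfloor+1$. By the triangle inequality,
$$\mathrm{TV}(V,V+1)\ge1/(8\sigma+2). \tag{4}$$
Both constructions below use the rates $\lambda_j=j\lambda$.

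**The square-root bound.** Take $\lambda=(\log2)/a$, and let $m\ge p/2$ be the largest odd integer at most $p$. The function $F(y)=\sin(m\arcsin y)/(my)$ is a polynomial of degree $m-1$. It satisfies $F(0)=1$ and $|F(y)|\le\min\{1,1/(m|y|)\}$ on $[-1,1]$. Hence
$$f(t)=2e^{-\lambda t}F(2e^{-\lambda t}-1)$$
is a linear combination of the coordinates of $\phi$, with $f(a)=1$ and
$$\int_0^\infty f^2\le\frac2\lambda\int_{-1}^1F^2\le\frac8{\lambda m}\le\frac{24a}p .$$
The variable $V=\sum_{t\in X}f(t)$ has variance at most $24n/p$, and the extra event shifts it by one. Apply (4) and (1).

**Recovering the last $p$ events.** The coordinates of $S$ are the first $p$ power sums of the numbers $e^{-\lambda a_i}$. By Newton's identities, they determine the elementary symmetric functions $e_1,\dots,e_p$. As $\lambda\to\infty$, the quantity $-\lambda^{-1}\log e_k$ converges almost surely to the sum of the $k$ smallest ages. It is infinite if there are fewer than $k$ events. Successive differences thus estimate the $p$ smallest ages.

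Predict $Y=1$ if an estimate lies within $\epsilon$ of $a$. In the limit, the true positive rate is at least $\mathbb P(\mathrm{Poisson}(n)\le p-1)$, and the false positive rate is at most $2\nu\epsilon$. Letting $\epsilon\to0$ and applying (1) completes the proof of Theorem 1. ∎

### B.5 PROOF OF COROLLARY 2

(a) Apply (3) with $d=a/2$ at each possible age, and use convexity of total variation. For the full history, the indicator of an event in $[a-h,a+h]$ has AUC $\frac12+\frac12e^{-2\nu h}\ge1-\nu h$.

(b) The distance between the class laws of $(a,S)$ is the average over $a$ of the conditional distances. Given $a$, only the interval containing it is informative. Let the $k$-th interval have length $L_k$ and $p_k$ coordinates. Apply (3) with $d$ equal to the distance from $a$ to the nearer endpoint. The average is at most
$$\frac CT\sum_k\sqrt{p_kL_k/\nu}\le C\sqrt{P/(\nu T)}$$
by Cauchy–Schwarz. For the lower bound, apply (4) to the count in the interval containing $a$, which has variance $\nu T/P$. ∎

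## C PROOF OF THEOREM 3

We may assume $n\ge C'p\log(2+n)$ for a large absolute $C'$, since otherwise the claim is trivial. Map $[0,2a]$ to $[-3,3]$. The rate becomes $n/3$, and the frequency bound becomes $\Omega a/3$. Put $\mu=n/6$.

Let $X_1$ and $X_2$ be independent Poisson processes of rate $\mu$, on $[-2,2]$ and $[-1,1]$ respectively, with summaries $S_1,S_2$. By translating and discarding events,
$$D\le\mathrm{TV}\big(S_1+S_2,\ S_1+S_2+\phi(t)\big)\qquad\text{for every }|t|\le1. \tag{5}$$
If $E=\{0\}$, Steps 1 and 2 are not needed.

**Step 1: Represent each direction using $X_1$.** For a finite configuration $X=\{t_j\}$, let
$$K_X(t)=\min\Big\{\sum_jc_j^2:\ \sum_jc_j\psi(t_j)=\psi(t)\Big\},$$
with value $\infty$ if no representation exists. Adding points decreases $K$, and translating $X$ and $t$ together preserves it. We use this invariance as Borwein & Erdélyi (2006) do for Nikolskii inequalities.

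The leverage score of $\psi(t_j)$ is $K/(1+K)$, where $K=K_{X\setminus\{t_j\}}(t_j)$. Leverage scores sum to at most $p$, so at most $2p$ points have $K>1$. For a Poisson process $X'$ of rate $4p$ on $[-\frac12,\frac12]$, the Mecke formula gives
$$4p\int_{-1/2}^{1/2}\mathbb P(K_{X'}(s)>1)\,ds\le2p .$$
So this probability is at most $\frac12$ for some $s$. For $|t|\le1$, the process $X_1$ contains $k=\lfloor\mu/(4p)\rfloor$ independent copies of $X'+t-s$. Hence $\mathbb P(K_{X_1}(t)>1)\le2^{-k}$.

**Step 2: Show that $X_1$ hides small shifts.** Fix $|t|\le1$ and $x=\psi(t)\neq0$. Use unit weights in Lemma 4, and let $\chi$ indicate that $\Gamma$ is invertible and $\|x\|\le1$.

By analyticity, each $\psi(t_j)$ almost surely avoids any given proper subspace of $E$. So, almost surely, either $\Gamma$ is invertible and $K_{X_1}(t)=\|x\|^2$, or there are fewer than $\dim E$ points and $K_{X_1}(t)=\infty$. Therefore $\mathbb P(\chi=0)\le2^{-k}$.

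Let $Z=3p^2(1+4\Omega a/3)$. With the other points fixed, $\{t_j:\chi=1\}$ is, up to finitely many points, a union of at most $2Z+1$ intervals. On these, $|c_j|\le1$. Lemma 4(ii)–(iii) bounds the integral of $\chi c_j\partial_j[u]$ over $t_j$ by $6Z+2\le8Z$.

Given their number, the points are independent with density $1/4$, and their expected number is $4\mu$. Thus $|\mathbb E[\chi\,x\cdot\nabla u(S_1+y)]|\le8\mu Z$ for every $y$. Integrating along $x$ gives
$$\mathrm{TV}\big(S_1,S_1+\epsilon\psi(t)\big)\le2^{-k}+8\mu Z|\epsilon| . \tag{6}$$

**Step 3: Replace $S_2$ by a short description.** Choose a basis $\psi(s_1),\dots,\psi(s_e)$ of $E$ with the largest absolute determinant, subject to $|s_l|\le1$. By Cramer's rule, every $\psi(t)$ with $|t|\le1$ has coordinates in $[-1,1]$. By integration, so does $\phi(t)-\phi(0)$. A configuration of $N$ points in $[-1,1]$ therefore has summary
$$N\phi(0)+\sum_lU_l\psi(s_l),\qquad|U_l|\le N .$$
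Let $\epsilon=1/(pn^2Z)$ and $Q=(N,\lfloor U_1/\epsilon\rfloor,\dots,\lfloor U_e/\epsilon\rfloor)$. By (6), rounding each $U_l$ down to a multiple of $\epsilon$ changes the law of the sum with $S_1$ by at most
$$p(2^{-k}+8\mu Z\epsilon)\le3/n$$
in total variation. Applying this to both sides of (5) gives
$$D\le6/n+\mathrm{TV}\big(Q(X_2),Q(X_2\cup\{t\})\big)\qquad(|t|\le1). \tag{7}$$
Since $p\le n$, the entropy of $Q(X_2)$ satisfies
$$\mathsf H(Q)\le\mathsf H(N)+p\,\mathbb E\log(2N/\epsilon+2)\le Cp\log(2+n+\Omega a).$$

**Step 4: Spread the entropy over time.** For each value $q$ of probability $\pi_q>0$, put $r_q(t)=\mathbb P(Q(X_2\cup\{t\})=q)/\pi_q$. By the Mecke formula, $X_2$ has intensity $\mu r_q$ given $Q=q$. The same formula shows that $\sum_q\pi_qr_q(t)=1$ for almost every $t$.

For bounded measurable $v$, the Poisson Laplace functional and Jensen's inequality give
$$\exp\Big(\mu\int(e^v-1)\Big)=\mathbb E\,e^{\sum_{t\in X_2}v(t)}\ge\pi_q\exp\Big(\mu\int vr_q\Big).$$
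Taking truncations of $v=\log r_q$ yields $\log(1/\pi_q)\ge\mu\int(r_q\log r_q-r_q+1)$. Averaging over $q$, we obtain
$$\mathsf H(Q)\ge\mu\int_{-1}^1\mathrm{KL}\big(Q(X_2\cup\{t\})\,\big\|\,Q(X_2)\big)\,dt .$$
For some $t$, the divergence is therefore at most $\mathsf H(Q)/(2\mu)$. Pinsker's inequality and (7) give
$$D\le\frac6n+\sqrt{\frac{\mathsf H(Q)}{4\mu}}\le C\sqrt{\frac{p\log(2+n+\Omega a)}n}.$$
The theorem follows from (1). ∎
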